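\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\umin}{\underline{u}}
\newcommand{\umax}{\overline{u}}
\DeclareMathOperator{\osc}{osc}

\title{An Elementary Proof of Sampled-Data Stabilization\\ for an Age-Structured Chemostat}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Karafyllis, Malisoff, and Krstic on an age-structured chemostat with no substrate equation. It says that if the equilibrium dilution rate lies strictly between the input bounds, then a saturated, sampled logarithm of one output drives every admissible positive age profile exponentially to a prescribed equilibrium, whatever the sampling period. We give a short, self-contained proof under the original hypotheses. It tracks only the maximum and minimum of the ratio of the profile to the equilibrium. Births bring these two numbers together, and the feedback moves them toward one. The strong ergodic theorem is not used, and the stability estimate is explicit.
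\end{abstract}

\section{Introduction}

A population whose fertility and mortality depend on age is commonly described by the McKendrick--von Foerster equation, a transport partial differential equation (PDE) whose boundary value is an integral of the state. In a chemostat, the operator acts on the population through the dilution rate, which multiplies the state and must stay between given bounds.

Karafyllis, Malisoff, and Krstic \cite[Theorem 1]{KMK} showed that samples of a single weighted total of the population suffice to stabilize a chosen equilibrium profile; see also \cite{ACC}. Their proof converts the PDE into an integral delay equation (IDE), following \cite{KK14}, and quotes Inaba's strong ergodic theorem \cite{I88}. It then establishes convergence of the output, transfers it to the newborn density, and transfers it again to the whole profile.

The closest later work is that of Karafyllis and Krstic \cite{KK17}, where the result appears as Theorem 2.4. They use the ergodic projection to split the state into a scalar integrator and an input-free IDE on an invariant subspace. Decay of the second component again comes from the strong ergodic theorem, which they quote for general birth kernels and prove by a Lyapunov argument under an extra condition on the kernel. Subsequent papers treat actuator dynamics \cite{HKKD}, two species \cite{VKKDS}, and substrate dynamics \cite{KTK}.

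This paper proves the theorem of \cite{KMK} at full strength by estimating the quantity in its statement directly. At the $i$th sampling time, consider the logarithm of the ratio of the profile to the equilibrium. Let $w_i$ be its sup norm, and let $\omega_i$ be its maximum minus its minimum. The logarithmic output error lies between that maximum and minimum, and this yields
\begin{equation}\label{idea}
w_{i+1}\le\max\{\omega_i,\ w_i-\rho T\},
\end{equation}
where $T$ is the sampling period and $\rho>0$ is the distance from the equilibrium dilution rate to the nearer input bound. The spread $\omega_i$ does not depend on the control, and an averaging argument shows that it decays exponentially. One induction finishes the proof. Beyond calculus, the only result that we quote is Banach's fixed point theorem.

Several ingredients are borrowed. The reduction to an input-free IDE, its maximum principle, and the use of $e^s-1$ to turn a fixed decrement into geometric decay all appear in \cite{KMK}. Claim 1 of that paper is an additive counterpart of \eqref{idea} for the output alone. The averaging argument is Doeblin's classical minorization, which is applied to renewal PDEs in \cite{BCG,G18}, and finding a uniform component in a convolution power is standard in renewal theory \cite[Chapter VII]{A03}. The spread is Hilbert's projective distance, a familiar tool for positive operators and in demography \cite{B57,I89}. Our contribution is inequality \eqref{idea} for the whole profile, and the short proof that results from it.

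\subsection*{Definitions and Notation}
A function on a compact interval is of class $PC^1$ if it is continuous and the interval splits into finitely many closed subintervals on each of which it is $C^1$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. A \emph{density} is a nonnegative function with integral $1$. We write $[s]$ for the integer part of $s$, and $\mathbf 1_J$ for the indicator function of $J$. Given $A>0$, a continuous $u:[-A,\infty)\to\mathbb R$, and $t\ge0$, we set
\[
\umin(t)=\min_{[t-A,t]}u,\qquad \umax(t)=\max_{[t-A,t]}u,\qquad \osc(t)=\umax(t)-\umin(t).
\]

\section{Main Result for the Controlled Model}

\subsection{Problem and Theorem}
The population density $f(t,a)$ at time $t\ge 0$ and age $a\in[0,A]$ obeys
\begin{align}
\frac{\partial f}{\partial t}(t,a)+\frac{\partial f}{\partial a}(t,a)&=-\big(\mu(a)+D(t)\big)f(t,a),\label{pde}\\
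f(t,0)&=\int_0^Ak(a)f(t,a)\dd a,\label{bc}
\end{align}
with mortality $\mu$, birth modulus $k$, and dilution rate $D$. Given constants $M>0$ and $D^*$, put
\[
f^*(a)=M\exp\Big(-D^*a-\int_0^a\mu(s)\dd s\Big),\qquad G(a)=\frac{k(a)f^*(a)}{M}.
\]
The profile $f^*$ is an equilibrium for $D\equiv D^*$ under the Lotka--Sharpe condition
\begin{equation}\label{ls}
\int_0^AG(a)\dd a=1.
\end{equation}
For a weight $p$, the output and its set point are
\[
y(t)=\int_0^Ap(a)f(t,a)\dd a,\qquad y^*=\int_0^Ap(a)f^*(a)\dd a.
\]
For $t\in[iT,(i+1)T)$ and $i=0,1,\dots$, the feedback of \cite{KMK} is
\begin{equation}\label{fb}
D(t)=\max\Big\{D_{\min},\ \min\Big\{D_{\max},\ D^*+\frac1T\ln\frac{y(iT)}{y^*}\Big\}\Big\}.
\end{equation}

Let $X$ be the set of $PC^1$ functions $h:[0,A]\to(0,\infty)$ with $h(0)=\int_0^Ak(a)h(a)\dd a$. As in \cite{KMK,KK17}, solutions are piecewise classical. That is, $f$ is continuous, $f(t,\cdot)\in X$ for all $t$, and, off the lines $t=iT$ and finitely many lines $t-a={\rm const}$, the function $f$ is $C^1$ and satisfies \eqref{pde}. The error is measured by
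\[
w(t)=\max_{0\le a\le A}\Big|\ln\frac{f(t,a)}{f^*(a)}\Big|.
\]

\begin{theorem}\label{main}
Let $A,T,M>0$ and $0<D_{\min}<D^*<D_{\max}$. Let $\mu,k,p:[0,A]\to[0,\infty)$ be continuous, with $k$ of class $PC^1$ and $\int_0^Ap(a)\dd a>0$, and assume \eqref{ls}. Then there are $\sigma>0$ and $\kappa\in\mathcal K_\infty$ with the following property. For every $f_0\in X$, the system \eqref{pde}, \eqref{bc}, \eqref{fb} has a unique solution on $[0,\infty)\times[0,A]$ with $f(0,\cdot)=f_0$, and
\begin{equation}\label{goal}
w(t)\le e^{-\sigma t}\kappa\big(w(0)\big)\quad\text{for all }t\ge0.
\end{equation}
One may take
\begin{equation}\label{constants}
\sigma=\min\{\lambda,\rho\},\qquad \kappa(s)=2e^{2\sigma T}\big(e^{2s}-1\big),
\end{equation}
where $\rho=\min\{D_{\max}-D^*,\,D^*-D_{\min}\}$ and $\lambda>0$ depends only on $G$.
\end{theorem}

\subsection{Discussion of Theorem \ref{main}}
Apart from the formulas \eqref{constants}, this is \cite[Theorem 1]{KMK}. In particular, $k$ and $p$ may vanish on intervals, and $T$ is arbitrary. The $PC^1$ hypotheses serve only to make the solution piecewise classical.

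The proofs in \cite{KMK,KK17} compare the solution with a multiple of $f^*$ supplied by the ergodic projection. The remainder is controlled in $L^1$ by the ergodic theorem, and this must be converted into a uniform bound on logarithms. Here the solution is compared with its own extreme values. We therefore never identify an asymptotic multiple of $f^*$, change norms, or prove separate convergence results for the output and the newborn density. The one mixing property that we need is Lemma \ref{key}, which is proved in full.

The estimate also improves. The rate in \eqref{constants} is independent of $T$, $p$, and $M$. The gain $\kappa$ is Lipschitz near $0$ and grows like a single exponential, whereas the gain constructed in \cite{KMK} involves square roots and iterated exponentials.

\section{Background: The Uncontrolled Renewal Equation}
Once the control is factored out, the model becomes the IDE
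\begin{equation}\label{ide}
u(t)=\int_0^AG(a)u(t-a)\dd a,\qquad t\ge0,
\end{equation}
in which each value is an average of earlier ones. The following facts are standard, and a single fixed point argument gives both solvability and the maximum principle.

\begin{lemma}\label{basic}
Let $G$ be a continuous density on $[0,A]$, and let $u_0:[-A,0]\to\mathbb R$ be continuous and satisfy \eqref{ide} at $t=0$. Then $u_0$ has a unique continuous extension $u$ to $[-A,\infty)$ that satisfies \eqref{ide}. Moreover,
\begin{equation}\label{mp}
\umin(t)\le u(s)\le\umax(t)\quad\text{whenever }t\ge0\text{ and }s\ge t-A.
\end{equation}
If $G$ is of class $PC^1$, then $u$ is $C^1$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
Fix $\tau>0$, and give the set of continuous extensions of $u_0$ to $[-A,\tau]$ the complete metric $\max_t e^{-t}|v(t)-\tilde v(t)|$. Replacing $v(t)$ by $\int_0^AG(a)v(t-a)\dd a$ for $t\in[0,\tau]$ maps this set into itself, with Lipschitz constant at most $\int_0^AG(a)e^{-a}\dd a<1$. The map also preserves the nonempty closed subset of functions with values in $[\min u_0,\max u_0]$. Hence it has a unique fixed point, which lies in that subset. Since $\tau$ is arbitrary, we get existence, uniqueness, and \eqref{mp} for $t=0$. Applying this to the solution $u(t+\cdot)$ gives \eqref{mp} for every $t\ge0$.

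If $G$ is $PC^1$ and $U$ is an antiderivative of $u$, then integration by parts in \eqref{ide} gives $u(t)=G(0)U(t)-G(A)U(t-A)+\int_0^AG'(a)U(t-a)\dd a$, which is $C^1$ for $t\ge0$.
\end{proof}

\section{Key Lemma}
By \eqref{mp}, the oscillation of a solution never increases. In fact it decays.

\begin{lemma}\label{key}
For each continuous density $G$ on $[0,A]$, there is a $\lambda>0$ such that every continuous solution of \eqref{ide} satisfies
\[
\osc(t)\le2e^{-\lambda t}\osc(0)\quad\text{for all }t\ge0.
\]
\end{lemma}

The reason is that, after \eqref{ide} has been substituted into itself often enough, all values of $u$ in a window of length $A$ are averages with a common part. The proof is in Appendix \ref{appkey}.

\section{Proof of Theorem \ref{main}}\label{proof}

\emph{Step 1: The solution.} Put $E(t)=\int_0^t(D(s)-D^*)\dd s$. Since $(f^*)'=-(\mu+D^*)f^*$, equation \eqref{pde} says that $e^{E(t)}f(t,a)/f^*(a)$ is constant along the lines $t-a={\rm const}$. Continuity extends this across the sampling times and to the exceptional lines. Thus every solution has the form
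\begin{equation}\label{rep}
f(t,a)=f^*(a)\,e^{-E(t)}\,u(t-a),
\end{equation}
where $u$ is continuous and $u(-a)=f_0(a)/f^*(a)$ for $a\in[0,A]$. For functions of this form, \eqref{bc} is equivalent to \eqref{ide}.

By \eqref{ls} and $f_0\in X$, Lemma \ref{basic} applies. It determines $u$ independently of $D$, and shows that $u$ is positive and is $PC^1$ on compact intervals. Starting from $E(0)=0$, the value $E(iT)$ determines $y(iT)>0$ through \eqref{rep}, and then \eqref{fb} determines $E$ on $[iT,(i+1)T]$. With these $u$ and $E$, formula \eqref{rep} defines a solution, and it is the only one.

\medskip\noindent
\emph{Step 2: The spread.} Set $w_i=w(iT)$ and $\omega_i=\ln\big(\umax(iT)/\umin(iT)\big)$. By \eqref{rep}, $\omega_i$ is the maximum minus the minimum of $\ln(f(iT,\cdot)/f^*)$. In particular, $\omega_0\le2w_0$. Take $\lambda$ from Lemma \ref{key} and $\sigma$ from \eqref{constants}, and put
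\[
q_i=2\big(e^{2w_0}-1\big)e^{-\sigma(i-1)T}.
\]
Lemma \ref{key} and the bound $\umin(iT)\ge\umin(0)$ from \eqref{mp} give
\begin{equation}\label{spread}
e^{\omega_i}-1=\frac{\osc(iT)}{\umin(iT)}\le2e^{-\lambda iT}\,\frac{\osc(0)}{\umin(0)}=2e^{-\lambda iT}\big(e^{\omega_0}-1\big)\le q_{i+1}.
\end{equation}

\medskip\noindent
\emph{Step 3: The error.} The feedback enters the estimate only through the following claim, which is proved in Appendix \ref{appclaim}.

\begin{claim}\label{step}
For every integer $i\ge0$ and every $t\in[iT,(i+1)T]$,
\[
w_{i+1}\le\max\{\omega_i,\ w_i-\rho T\}\qquad\text{and}\qquad w(t)\le\max\{\omega_i,\ w_i\}.
\]
\end{claim}

We show by induction that $e^{w_i}-1\le q_i$. This is clear for $i=0$. If it holds for $i$, then
\[
e^{w_i-\rho T}-1\le e^{-\rho T}\big(e^{w_i}-1\big)\le e^{-\rho T}q_i\le q_{i+1},
\]
so \eqref{spread} and the first inequality of the claim give it for $i+1$. Finally, let $t\in[iT,(i+1)T]$. Since $s\le e^s-1$ for all real $s$, and $(i-1)T\ge t-2T$, the second inequality of the claim gives
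\[
w(t)\le\max\{q_{i+1},q_i\}=q_i\le2\big(e^{2w_0}-1\big)e^{-\sigma(t-2T)}=e^{-\sigma t}\kappa(w_0).
\]
This is \eqref{goal}.\hfill$\square$

\section{Errors in the Controller}
The same proof accounts for the robustness observed numerically in \cite{KMK}. Keep the hypotheses of Theorem \ref{main}, but replace $\ln(y(iT)/y^*)$ in \eqref{fb} by $\ln(y(iT)/y^*)+\varepsilon_i$, where $|\varepsilon_i|\le\varepsilon$ for all $i$. Steps 1 and 2 are unaffected. In \eqref{clip} below, $\alpha$ and $\beta$ become $\alpha-\varepsilon$ and $\beta+\varepsilon$, so Claim \ref{step} holds with $\omega_i+\varepsilon$ in place of $\omega_i$. Equivalently, $w-\varepsilon$ satisfies the claim as stated. Step 3, applied to $w-\varepsilon$ with the same $q_i$, gives
\[
w(t)\le e^{-\sigma t}\kappa\big(w(0)\big)+\varepsilon\quad\text{for all }t\ge0.
\]
Using a wrong value $\hat D$ for $D^*$ in \eqref{fb} amounts to taking $\varepsilon_i=T(\hat D-D^*)$. The third simulation in \cite{KMK} has $T=0.4$ and $\hat D-D^*=-0.3$. Our asymptotic upper bound on $f/f^*$ is then $e^{0.12}\approx1.1275$, which is the limit reported there for the newborns.

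\section{Conclusions}
Theorem \ref{main} follows from two averaging properties of the ratio $f/f^*$. Its value at age zero is an average over all ages, so its logarithmic spread decays under any dilution rate. The normalized output is also such an average, so the controller knows the logarithmic error at every age to within that spread. The argument relies on dilution acting equally on all ages and on the birth kernel being fixed. We have not treated models with a substrate equation, in which the birth term varies with the state.

\section*{Appendices}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proof of Lemma \ref{key}}\label{appkey}
Extend $G$ by zero to $\mathbb R$. It is positive on some interval $(a_1,a_2)$. Choose an integer $n\ge2$ with $n(a_2-a_1)>2A$, and let $H$ be the $n$-fold convolution of $G$. Then $H$ is a density that vanishes outside $[0,nA]$. It is continuous, being the convolution of a bounded function with an integrable one. It is positive on $(na_1,na_2)$, because open intervals of positivity add under convolution. Hence $H\ge\gamma>0$ on some interval $[d,d+2A]\subset[0,nA]$, and $\gamma A\le1/2$ because $H$ has integral $1$.

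Substituting \eqref{ide} into itself $n-1$ times gives
\begin{equation}\label{iterate}
u(s)=\int_{s-nA}^sH(s-r)u(r)\dd r\quad\text{for }s\ge(n-1)A.
\end{equation}
Fix $t\ge0$, and put $\tau=t+nA$ and $J=[\tau-d-2A,\,\tau-d-A]\subset[t,\tau]$. Let $s\in[\tau-A,\tau]$. For $r\in J$ we have $s-r\in[d,d+2A]$, and so $H(s-r)\ge\gamma$. Rewrite \eqref{iterate} as
\[
u(s)=\gamma\int_Ju(r)\dd r+\int_{t-A}^{\tau}\big(H(s-r)-\gamma\mathbf 1_J(r)\big)u(r)\dd r.
\]
The first term does not depend on $s$. The weight in the second term is nonnegative and has integral $1-\gamma A$. By \eqref{mp}, that term lies between $(1-\gamma A)\umin(t)$ and $(1-\gamma A)\umax(t)$. Therefore
\[
\osc(t+nA)\le(1-\gamma A)\osc(t).
\]
Since $\osc$ is nonincreasing and $1-\gamma A\ge1/2$, it follows that
\[
\osc(t)\le(1-\gamma A)^{[t/(nA)]}\osc(0)\le2e^{-\lambda t}\osc(0),
\]
where $\lambda=-\ln(1-\gamma A)/(nA)>0$.\hfill$\square$

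\section{Proof of Claim \ref{step}}\label{appclaim}
Let $[\alpha,\beta]$ be the range of $\ln(f(iT,\cdot)/f^*)$, so that $\omega_i=\beta-\alpha$ and $w_i=\max\{\beta,-\alpha\}$. Integrating $e^\alpha f^*\le f(iT,\cdot)\le e^\beta f^*$ against $p$ shows that $\ln(y(iT)/y^*)\in[\alpha,\beta]$. By \eqref{fb}, the number $c=T(D(iT)-D^*)$ is this logarithm clipped to an interval that contains $[-\rho T,\rho T]$. Hence
\begin{equation}\label{clip}
\min\{\alpha,\rho T\}\le c\le\max\{\beta,-\rho T\}.
\end{equation}
It follows that both $\beta-c$ and $c-\alpha$ are at most $\max\{\omega_i,\,w_i-\rho T\}$.

Now let $t=(i+\theta)T$ with $\theta\in[0,1]$. Then $E(t)=E(iT)+\theta c$, so \eqref{rep} and \eqref{mp} place the range of $\ln(f(t,\cdot)/f^*)$ inside $[\alpha-\theta c,\,\beta-\theta c]$. Thus
\[
w(t)\le\max\{\beta-\theta c,\ \theta c-\alpha\}\le(1-\theta)\,w_i+\theta\max\{\omega_i,\ w_i-\rho T\}.
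\]
Taking $\theta=1$ gives the first inequality of the claim. For every $\theta\in[0,1]$ the right side is at most $\max\{\omega_i,w_i\}$, which gives the second.\hfill$\square$

\end{document}
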